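# Every Integer Variable Counts: Mixed Integer Formulations of the Split Closure and the Mixed Integer Hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cook, Kannan and Schrijver (1990) proved that the split closure of a rational Mixed Integer Linear Program (MILP) is a polyhedron, and Vielma (2007) showed how to construct it. To describe this polyhedron, or the mixed integer hull, compactly, one may add variables and require some of them to be integer. The lower bounds of Hildebrand, Weismantel and Zenklusen (2017) and of Cevallos, Weltge and Zenklusen (2018) do not distinguish between two fixed numbers of integer variables. We show that each additional integer variable can give an exponential saving. For every fixed $t\ge1$ we construct MILPs of encoding length $n^{O(1)}$ with $t$ integer variables, each taking $2^n$ values. Every exact linear or semidefinite formulation of their split closure or mixed integer hull with $t-1$ integer variables has at least $2^{tn-o(n)}$ inequalities or matrix entries. The formulation may have arbitrary real data and unbounded integer variables. For the hull the exponent is tight, since enumeration attains it with no integer variables at all.

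**Keywords:** Mixed integer programming; Split closure; Extended formulations; Semidefinite programming; Lattices

## 1 Introduction

The split closure of a rational MILP was shown to be a polyhedron by Cook, Kannan and Schrijver [9]. Vielma [27] made this result constructive by indexing the split cuts of each basis with the elements of a lattice, whose rank is at most the number of integer variables. When that number is fixed, the MILP can be solved in polynomial time [19]. It is natural to ask how this number governs the size of a description of the split closure and of the mixed integer hull.

In the plane the split closure has polynomial size [3]. Bhardwaj and Narayanan [5] showed that it can have exponentially many facets in dimension three. They also gave compact extended formulations for several classes with two integer variables.

The most flexible descriptions allow integer variables as well. A convex set is then written as the convex hull of a projection of a mixed integer set, which need not resemble the original program. Hildebrand, Weismantel and Zenklusen [15] proved that a compact description of this kind for the matching polytope on $n$ nodes needs $\Omega(\sqrt{n/\log n})$ integer variables. Cevallos, Weltge and Zenklusen [7] improved this to $\Omega(n/\log n)$ and treated many other polytopes. They replace $p$ integer variables by a linear program with relative error $\delta$, at the cost of a factor $(1+p/\delta)^{O(p)}$ in size.

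These results leave open whether two integer variables are more powerful than one, or $p+1$ more powerful than $p$. Parity arguments answer such questions when the mixed integer set itself must be represented [21], but they do not apply when only its convex hull is prescribed. Computational hardness does not answer them either, because of [19]. We know of no earlier superpolynomial separation between $p$ and $p+1$ integer variables for any fixed $p\ge1$.

We prove such a separation at every level. For each fixed $t$ we give a polytope of encoding length $n^{O(1)}$ with $t$ integer variables in $\{0,\dots,2^n-1\}$. Every exact semidefinite formulation of its split closure or mixed integer hull with $t-1$ general integer variables and $b$ binary variables has size at least
$$2^{\,t(n-b)-o(n)}.$$
Here size is the number of matrix entries, which for a linear formulation is the number of inequalities. Balas' formulation [2] describes the hull with size $2^{tn}n^{O(1)}$ and no integer variables. So, up to a factor $2^{o(n)}$, giving up one integer variable costs as much as giving up all of them. The case $t=1$, $b=0$ concerns ordinary extended formulations. Our main interest is $t\ge2$, where the competing formulation has general integer variables of its own.

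The proof rests on a count of dimensions. A formulation with $t-1$ integer variables yields $t$ continuous formulations, each containing a constant fraction of a prescribed set of vertices, such that every valid inequality is valid for one of them. On the other hand, any $t$ dense sets of integer points of a cube in $\mathbb R^t$ are all met by many parallel lattice hyperplanes. Our polytope has split cuts for every such hyperplane. No small continuous formulation can imply many of these cuts while retaining many vertices on their hyperplanes.

Several tools come from earlier work. Lemma 2 is a lattice version of Pach's selection theorem [24], based on integer centerpoints [4]. Lemma 4 is a lifting statement of the kind introduced for semidefinite programs by Lee, Raghavendra and Steurer [18]. Exponential semidefinite lower bounds were recently obtained in [17, 23], and we claim no novelty for that lemma. We evaluate moments at fractional counts as in Grigoriev [13], and use symmetry as in [25, 26]. Chains of constraints that force exponentially large coefficients appear in proof complexity [11, 14].

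Section 2 sets up notation and reduces mixed integer formulations to continuous ones. Section 3 constructs the polytope and its split cuts. Section 4 bounds how many of these cuts small continuous formulations can imply. Section 5 counts lattice hyperplanes and proves the main theorem.

## 2 Split Cuts and Mixed Integer Formulations

Let $P$ be a rational polytope in variables $(x,z)$ with $z\in\mathbb R^t$, and let $P_I:=\{(x,z)\in P: z\in\mathbb Z^t\}$. The *mixed integer hull* is $\operatorname{conv}(P_I)$. Given $\pi\in\mathbb Z^t\setminus\{0\}$ and $\pi_0\in\mathbb Z$, a *split cut* is an inequality that holds at all points of $P$ with $\pi^Tz\le\pi_0$ or $\pi^Tz\ge\pi_0+1$. The *split closure* $SC$ is the set of points satisfying all split cuts. Thus $\operatorname{conv}(P_I)\subseteq SC\subseteq P$.

**Definition 1.** A *$(p,b)$-formulation* of a convex set $Q$ is a representation
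$$Q=\operatorname{conv}\{\Phi(\xi):\ \xi\in E,\ \ \mathcal A(\xi)\succeq0,\ \ \Psi(\xi)\in\mathbb Z^p,\ \ \Psi'(\xi)\in\{0,1\}^b\}.$$
Here $E$ is a finite-dimensional real affine space, the four maps are affine, and $\mathcal A$ takes values in block diagonal symmetric matrices. If the blocks have orders $\rho_j$, the *size* is $\sum_j\rho_j(\rho_j+1)/2$, which we take to be at least $1$. A $(0,0)$-formulation is called *continuous*.

With blocks of order one this is the model of [7, 15]. Equations are not counted, and neither the coefficients nor the range of $\Psi$ are restricted. We write PSD for positive semidefinite and $\langle A,B\rangle:=\operatorname{tr}(AB)$ for symmetric matrices.

We need the factorization theorem of [12], with a scaling of the kind used in [6].

**Lemma 1.** *Let $Q$ have a continuous formulation of size $r$, and let $X\subseteq Q$ be finite and nonempty. Let $S_\alpha$ be affine functions that are nonnegative on $Q$ and at most $\Delta$ on $X$. Then there are PSD matrices $A_\alpha,B_x$ of a common order at most $r+1$ such that, for all $\alpha$ and all $x\in X$,*
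$$S_\alpha(x)=\langle A_\alpha,B_x\rangle,\qquad \operatorname{tr}B_x\le1,\qquad \operatorname{tr}A_\alpha\le(r+1)\Delta .$$
*The matrices $A_\alpha$ span a space of dimension at most $r+1$.*

*Proof.* Restrict $E$ to the affine hull of the feasible set, and restrict each block to its range at a relative interior point. Slater's condition now holds. By conic duality, $S_\alpha(\Phi(\xi))=\langle A_\alpha,\mathcal A(\xi)\oplus1\rangle$ for a block diagonal PSD matrix $A_\alpha$. For each $x\in X$ choose a feasible preimage $\xi$ and put $B_x:=\mathcal A(\xi)\oplus1$.

Compress all matrices to the sum of the ranges of the $B_x$, and let $\rho$ be its dimension. Let $B_0$ maximize the determinant on $\operatorname{conv}\{B_x\}$. Optimality gives $\operatorname{tr}(B_0^{-1}B_x)\le\rho$, and $\langle A_\alpha,B_0\rangle\le\Delta$ by convexity. Replace $B_x$ by $\rho^{-1}B_0^{-1/2}B_xB_0^{-1/2}$ and $A_\alpha$ by $\rho B_0^{1/2}A_\alpha B_0^{1/2}$. □

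To handle integer variables we use two known results.

- *Doignon's theorem* [10]. Finitely many convex sets in $\mathbb R^p$ have a common integer point if every $2^p$ or fewer of them do.
- *The cutting lemma* [8, 22]. Fix a simplex in $\mathbb R^p$, a finitely supported distribution on hyperplanes, and $\varepsilon>0$. The simplex can be partitioned into relatively open simplices, whose number is bounded in terms of $p$ and $\varepsilon$, so that each is crossed with probability at most $\varepsilon$.

Simplices may have any dimension, and a hyperplane *crosses* a set if it meets the set without containing it.

**Lemma 2.** *For every $p\ge0$ there is $c_p>0$ with the following property. For every finitely supported probability measure $\mu$ on $\mathbb Z^p$ there are a point $z^*\in\mathbb Z^p$ and closed simplices $\Delta_0,\dots,\Delta_p$ with $\mu(\Delta_i)\ge c_p$ such that*
$$z^*\in\operatorname{conv}\{z_0,\dots,z_p\}\tag{1}$$
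*whenever $z_i\in\Delta_i$ for all $i$.*

*Proof.* The case $p=0$ is trivial. Consider the convex hulls of the subsets of the support with measure greater than $1-2^{-p}$. Any $2^p$ of them share a point of the support, so all of them share an integer point $z^*$. Every open halfspace not containing $z^*$ therefore has measure at most $1-2^{-p}$.

Draw $s$ independent points from $\mu$, and suppose their convex hull misses $z^*$. The point $z'$ of this hull nearest to $z^*$ is also the nearest point in the hull of some $p+1$ of the samples. All the other samples lie in the open halfspace $(z-z^*)^T(z'-z^*)>0$. Hence this event has probability at most $\binom{s}{p+1}(1-2^{-p})^{s-p-1}$, which is below $1/2$ for some $s=s(p)$. By Carathéodory's theorem, $p+1$ independent points satisfy (1) with probability at least $\delta_0:=\frac12\binom{s}{p+1}^{-1}$.

We now replace the random points by simplices, one at a time. Suppose $\Delta_0,\dots,\Delta_{j-1}$ have been chosen so that, with probability at least $\delta_j$ over $z_j,\dots,z_p$, condition (1) holds for all $z_i\in\Delta_i$, $i<j$. Given $z_{j+1},\dots,z_p$, let $R$ be the set of $z_j\in\mathbb R^p$ for which this is the case.

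If all points but $z_i$ are fixed, the set of $z_i$ satisfying (1) is either $\mathbb R^p$ or $z^*-\operatorname{cone}\{z_h-z^*:h\ne i\}$. It is convex, so in defining $R$ it suffices to consider vertices of $\Delta_0,\dots,\Delta_{j-1}$. Thus $R$ is a polyhedron with at most $F=F(p)$ inequalities, and it is independent of the random point $z_j$.

Apply the cutting lemma with $\varepsilon=\delta_j/(2F)$ to a simplex containing the support and to the bounding hyperplanes of $R$. Each cell is crossed by one of these hyperplanes with probability at most $\delta_j/2$. If $z_j\in R$ and its cell is not crossed, then the closure of that cell lies in $R$. So
$$\sum_{\text{cells }C}\mu(C)\Pr[\,\overline C\subseteq R\,]\ge\delta_j/2 .$$
For some cell both factors are at least a constant $\delta_{j+1}>0$ that depends only on $p$ and $\delta_j$. Take its closure as $\Delta_j$. After $p+1$ steps no random points remain, and the lemma follows. □

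**Proposition 1.** *Let $Q$ have a $(p,b)$-formulation of size $r$, and let $X$ be a finite nonempty set of extreme points of $Q$. Then there are convex sets $Q_0,\dots,Q_p$ such that*

1. *each $Q_i$ has a continuous formulation of size at most $r+p+1$;*
2. *each $Q_i$ contains at least $c_p2^{-b}|X|$ points of $X$;*
3. *every linear inequality valid for $Q$ is valid for at least one $Q_i$.*

*Proof.* Each $x\in X$ is extreme, so $x=\Phi(\xi_x)$ for a point $\xi_x$ that satisfies all constraints, including integrality. At least $2^{-b}|X|$ of these points have the same value $\beta$ of $\Psi'$. Let $\mu$ be the distribution of $\Psi(\xi_x)$ over them, apply Lemma 2, and put
$$Q_i:=\{\Phi(\xi):\ \xi\in E,\ \ \mathcal A(\xi)\succeq0,\ \ \Psi(\xi)\in\Delta_i,\ \ \Psi'(\xi)=\beta\}.$$
Parts 1 and 2 are immediate. Suppose an inequality is violated in every $Q_i$, say at $\Phi(\xi_i)$. By (1), some convex combination $\xi$ of the $\xi_i$ has $\Psi(\xi)=z^*$. Then $\Phi(\xi)$ belongs to $Q$ and violates the inequality. □

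## 3 A Family of Split Cuts

From now on $t\ge1$ is fixed and $n$ is sufficiently large. Put
$$\nu:=2tn,\quad M:=2^\nu,\quad D:=16\nu,\quad d:=\lceil\nu/\log_2\nu\rceil,\quad \lambda:=\nu^{40},\quad q:=\nu^{90}.$$
Then $M\le\nu^d\le\nu M$ and $4d\le\nu$. We have not tried to optimize the exponents.

Let $\Lambda:=\{0,\dots,2^n-1\}^t$. Call $\pi\in\mathbb Z^t\setminus\{0\}$ *admissible* if $2^n\|\pi\|_1\le M/2$. For admissible $\pi$, the function $\zeta(z):=\pi^Tz+M/2$ maps $\Lambda$ into $\{0,\dots,M-1\}$. The letter $k$ always denotes an integer in this range, with binary digits $k_0,\dots,k_{\nu-1}$.

We first express the condition $\zeta(l)>k$, for $l\in\Lambda$, by inequalities with small coefficients. They involve three kinds of $0$–$1$ quantities.

- The *bits* $l_g$ are the $tn$ binary digits of the coordinates of $l$. Write the coefficient of $l_g$ in $\pi^Tl$ as $\sum_{i<\nu}2^ic_{g,i}$ with $c_{g,i}\in\{0,\pm1\}$.
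- The *wires* are $v_0,\dots,v_{\nu-1}$, together with a group of $2\nu$ further wires for each $0<i<\nu$. Let $\gamma_i$ be the sum of group $i$ minus $\nu$, and put $\gamma_0=\gamma_\nu=0$.
- The *switches* form $D$ layers of $6\nu$ switches each. Let $u_j$ be the sum of layer $j$ minus $3\nu$, and put $u_0=1$.

With $I:=\sum_i(1-k_i)v_i$, define the following forms, which we denote collectively by $s_e$:
$$\begin{aligned}
s^{\rm add}_i&:=\gamma_i+\mathbf 1[i=\nu-1]+\textstyle\sum_gc_{g,i}l_g-v_i-2\gamma_{i+1} &&(0\le i<\nu),\\
s^{\rm lex}_i&:=\textstyle\sum_{j>i}(1-k_j)v_j-k_i(1-v_i) &&(0\le i<\nu),\\
s^{\rm half}_j&:=2u_j-u_{j-1} &&(1\le j\le D),\\
s^{\rm last}&:=2\nu I-u_D .
\end{aligned}$$
Writing $v:=\sum_i2^iv_i$, we have
$$\sum_i2^is_i^{\rm add}=\zeta(l)-v,\qquad \sum_i2^is_i^{\rm lex}=v-k-I,\qquad u_D=2^{-D}+\sum_j2^{j-D-1}s_j^{\rm half}.$$
With $\eta:=2^{-D}/(2\nu)$, these give the affine identity
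$$\zeta(l)-k=\eta+\sum_i2^i\big(s_i^{\rm add}+s_i^{\rm lex}\big)+\frac1{2\nu}\Big(s^{\rm last}+\sum_j2^{j-D-1}s_j^{\rm half}\Big).\tag{2}$$
The multipliers of the $s_e$ in (2) are nonnegative and sum to at most $2M$.

Next we express each inequality $s_e\ge0$ as a matching condition. The form $s_e$ is a constant plus a signed sum of $0$–$1$ terms, each a function of a single bit, wire or switch. Here a term with coefficient $2$ or $2\nu$ is repeated, and $c_{g,i}l_g$ is written as $\mathbf 1[c_{g,i}=1]l_g-\mathbf 1[c_{g,i}=-1]l_g$. Complementing the terms with a plus sign gives
$$s_e=h_e-\sum_\omega\operatorname{act}(\omega),$$
where $h_e$ is a nonnegative integer and $\operatorname{act}(\omega)\in\{0,1\}$. We call each $\omega$ an *item* of $e$, *attached* to its bit, wire or switch. It is *active* if $\operatorname{act}(\omega)=1$. We also give $e$ a set of $h_e$ *slots*. Then $s_e\ge0$ says that the active items of $e$ fit into distinct slots.

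Each item $\omega$ of $e$ gets a variable $f_\omega$, whose value is a slot of $e$ or the symbol $*$. Each slot $o$ of $e$ gets a variable $g_o$, whose value is an item of $e$ or $*$. The wires, the switches, the $f_\omega$ and the $g_o$ are the *hidden variables*. Number them $1,\dots,m$, with domains $\Sigma_1,\dots,\Sigma_m$. These variables and domains do not depend on $\pi$ or $k$. Both $m$ and $|\Sigma_i|$ are $O(\nu^2)$, and hence at most $\nu^3$.

We can now define the polytope. There is one *site* with domain $\{0,1\}$ for each bit, and there are $q$ sites $(i,1),\dots,(i,q)$ with domain $\Sigma_i$ for each hidden variable $i$. Let $P$ have a nonnegative coordinate $x_s(\sigma)$ for each site $s$ and value $\sigma$. It also has a nonnegative coordinate $x_{ss'}(\sigma,\sigma')=x_{s's}(\sigma',\sigma)$ for each pair of distinct sites and values. The remaining constraints are
$$\sum_\sigma x_s(\sigma)=1,\qquad \sum_{\sigma'}x_{ss'}(\sigma,\sigma')=x_s(\sigma),\qquad z_j=\sum_{h=0}^{n-1}2^hx_{\operatorname{bit}(j,h)}(1)\quad(1\le j\le t),\tag{3}$$
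where $\operatorname{bit}(j,h)$ is the site for digit $h$ of coordinate $j$. Only $z_1,\dots,z_t$ are integer variables. The encoding length of $P$ is $n^{O(1)}$.

A *table* $y$ assigns a value $y_{i,j}\in\Sigma_i$ to each site $(i,j)$. A pair $(l,y)$ with $l\in\Lambda$ assigns values to all sites. Its indicator vector, together with $z=l$, is a vertex $x(l,y)$ of $P$ that belongs to $P_I$. Let $X$ be the set of these vertices.

A *pointer* $a\in\{1,\dots,q\}^m$ selects the site $(i,a_i)$ to represent hidden variable $i$. Write $y_a:=(y_{i,a_i})_{i\le m}$. Using the bit sites and the selected sites, let $\varphi_{\pi,k,a}(x)$ be the sum of the pair coordinates that describe the following events:

- an item $\omega$ is active and $f_\omega=*$;
- $f_\omega=o$ and $g_o\ne\omega$, for an item $\omega$ and a slot $o$.

**Proposition 2.** *For every admissible $\pi$ and all $k$ and $a$, the inequality*
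$$S_{\pi,k,a}(x,z):=\zeta(z)-k-1+\frac{2M}{\eta}\,\varphi_{\pi,k,a}(x)\ge0\tag{4}$$
*is a split cut for $P$. Moreover, $S_{\pi,k,a}\le M^{18}$ on $X$.*

*Proof.* Let $(x,z)\in P$. Evaluate each function of a single site by its expectation under $x_s$. By (3), $\operatorname{act}(\omega)$ is at most $\sum_ox_{f_\omega}(o)$ plus the coordinates of the first event for $\omega$. Likewise, $x_{f_\omega}(o)$ is at most $x_{g_o}(\omega)$ plus the coordinates of the second event for $(\omega,o)$. Summing over the items of $e$ gives $s_e\ge-\varphi$. By (2),
$$2M\varphi\ge\eta+k-\zeta(z).$$
If $\zeta(z)\le k$, this gives $2M\varphi/\eta\ge1+k-\zeta(z)$, because $\eta\le1$. If $\zeta(z)\ge k+1$, then (4) follows from $\varphi\ge0$. Finally, $2M/\eta=4\nu M^{17}$ and $\varphi\le m^2$ on $X$. □

The rest of this section studies assignments on which $\varphi$ vanishes. Fix an admissible $\pi$ and $l\in\Lambda$, and put $v:=\zeta(l)$. Give the wires fixed values that represent the digits of $v$ and the carries of the column addition, so that every $s_i^{\rm add}$ is zero. This is possible because the carries stay in $[-\nu,\nu]$ by induction, and the last carry is zero since $0\le v<M$. Each $s_e$ is now an affine function $s_e(k,u)$ of the digits of $k$ and of $u=(u_1,\dots,u_D)$.

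Let $U:=\{\nu,\dots,2\nu\}^D$. Call $(k,u)$ *feasible* if $k<v$ and $u\in U$. In that case every $s_e(k,u)$ is nonnegative, because the highest digit in which $v$ and $k$ differ has $v_j=1$ and $k_j=0$.

For feasible $(k,u)$, let $\Omega(k,u)$ be the set of assignments $w$ to the hidden variables with the following properties. The wires have their fixed values, and layer $j$ has $3\nu+u_j$ ones. The variables $f,g$ describe a placement of the active items into distinct slots, with $*$ for inactive items and empty slots. Then
$$S_{\pi,k,a}(x(l,y))=v-k-1\qquad\text{whenever }y_a\in\Omega(k,u).\tag{5}$$

For a partial assignment $\tau$ to the hidden variables, let $|\tau|$ be its number of entries. We write $\tau\subseteq w$ if $w$ extends $\tau$, and $(s)_j:=s(s-1)\cdots(s-j+1)$.

A partial assignment places some items in slots, declares some items inactive and some slots empty, and prescribes values of wires and switches. The status of an item attached to a switch also prescribes the value of that switch. If these requirements contradict each other or the fixed wire values, put $R_\tau:=0$. The same convention applies to a union of two conflicting partial assignments.

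Otherwise, suppose $\tau$ prescribes $\alpha_j$ ones and $\beta_j$ zeros in layer $j$, and $\mu_e$ occupied and $\kappa_e$ empty slots of $e$. Put
$$R_\tau(k,u):=\chi_\tau(k)\prod_j\frac{(3\nu+u_j)_{\alpha_j}(3\nu-u_j)_{\beta_j}}{(6\nu)_{\alpha_j+\beta_j}}\prod_e\frac{(s_e(k,u))_{\kappa_e}}{(h_e)_{\mu_e+\kappa_e}} .\tag{6}$$
Here $\chi_\tau$ is a product over the items mentioned in $\tau$ that are attached to bits or wires. A placed item contributes $\operatorname{act}(\omega)$, and an inactive one contributes $1-\operatorname{act}(\omega)$. Formula (6) makes sense for every $k$ and every real $u$. Degrees below refer to the digits of $k$ and to $u$.

**Lemma 3.**

1. *If $(k,u)$ is feasible and $w$ is uniform on $\Omega(k,u)$, then $\Pr[\tau\subseteq w]=R_\tau(k,u)$.*
2. *For all partial assignments $\sigma,\tau$ there is a polynomial $R_{\tau|\sigma}$ of degree at most $|\tau|$ with $R_{\sigma\cup\tau}=R_\sigma R_{\tau|\sigma}$. It satisfies $|R_{\tau|\sigma}|\le\nu^{3|\tau|}$ for all $k$ and all $u\in[0,2\nu]^D$. In particular, these bounds hold for $R_\tau$.*

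*Proof.* The product over $j$ in (6) is the probability that the switches have the prescribed values. Given the switches, the placements for different $e$ are independent and uniform. A uniform placement of $h-s$ items into $h$ slots contains $\mu$ given pairs and leaves $\kappa$ other given slots empty with probability $(s)_\kappa/(h)_{\mu+\kappa}$. This proves part 1.

Adding one entry to a partial assignment multiplies (6) by a constant in $[0,1]$ and by at most one affine factor. Each such factor is $O(\nu^2)$ on the stated domain. This proves part 2. □

Let $\mathcal T$ be the set of partial assignments with at most $d$ entries, so that $|\mathcal T|=M^{O(1)}$. Define
$$G(k,u):=\big(R_{\tau\cup\tau'}(k,u)\big)_{\tau,\tau'\in\mathcal T},\qquad u^*:=(2^{-1},2^{-2},\dots,2^{-D}).$$
The pair $(v,u^*)$ is not feasible. However, all forms vanish there except $s^{\rm last}=-2^{-D}$. The next proposition isolates the effect of this one small negative value.

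**Proposition 3.** *There are symmetric matrices $G^0(k,u)$ and $G^1(k,u)$ whose entries are polynomials of degree at most $4d$, bounded by $M^{O(1)}$ for all $k$ and all $u\in[0,2\nu]^D$, such that*

1. *for feasible $(k,u)$, both matrices are PSD and $G^0+G^1=G$;*
2. *$G^0(v,u^*)$ is PSD;*
3. *$G^1(v,u)=0$ whenever $u_D=0$.*

*Proof.* Let $\Gamma$ be the group that permutes the slots of each form and the switches of each layer, carrying the attached items along. It preserves every $\Omega(k,u)$ and acts on $\mathbb R^{\mathcal T}$ by permutation matrices.

For a set $T$ of at most $2d$ slots and switches, let $\Gamma_T$ be its pointwise stabilizer. Let $\Pi_T$ be the average of the matrices of $\Gamma_T$, which is an orthogonal projection. Put $\Pi:=\sum_T\Pi_T$.

Each $\tau\in\mathcal T$ is fixed by some $\Gamma_T$. A vector in the kernel of every $\Pi_T$ is therefore orthogonal to every coordinate vector, so $\Pi$ is positive definite. Since $\Pi$ commutes with $\Gamma$, each $\Pi_T$ restricts to a projection on each eigenspace of $\Pi$. The trace of $\Pi$ on an eigenspace is thus a positive integer. It follows that $\Theta:=\Pi^{-1/2}$ has norm at most $|\mathcal T|^{1/2}$.

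Let $(k,u)$ be feasible, and let $\mathbf v(w)\in\mathbb R^{\mathcal T}$ be the indicator vector of $\{\tau:\tau\subseteq w\}$. By Lemma 3, $G=\mathbb E[\mathbf v(w)\mathbf v(w)^T]$. This matrix commutes with $\Gamma$, so
$$G=\sum_T\Theta\,\Pi_T\,G\,\Pi_T\,\Theta .\tag{7}$$

We claim that $\Pi_T\mathbf v(w)$ depends only on the values that $w$ gives to the switches and slots in $T$. Let $w,w'\in\Omega(k,u)$ agree there. They also agree on the switches attached to the items placed in slots of $T$, since those items are active in both. Each layer has equally many ones in $w$ and $w'$. So a permutation of the remaining switches makes all switch values agree, and hence all sets of active items. A permutation of the slots outside $T$ then makes the placements agree. Thus $w'\in\Gamma_Tw$, which proves the claim.

For an assignment $\sigma$ to the switch and slot variables in $T$, define the polynomial vector
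$$\mathbf g_\sigma:=\Theta\,\Pi_T\,(R_{\tau|\sigma})_{\tau\in\mathcal T}.$$
By the claim, Lemma 3 and (7), we have $G=\sum_{T,\sigma}R_\sigma\,\mathbf g_\sigma\mathbf g_\sigma^T$ at every feasible pair. Let $G^1$ collect the terms in which $\sigma$ declares a slot of $s^{\rm last}$ empty, and let $G^0$ collect the others. This gives part 1. The bounds on degrees and entries follow from Lemma 3 and the bound on $\Theta$, as there are at most $|\mathcal T|^2$ terms.

At $(v,u^*)$ the switch factors in (6) are positive, $\chi_\sigma\in\{0,1\}$, and all forms other than $s^{\rm last}$ are zero. So every $R_\sigma$ in $G^0$ is nonnegative, which proves part 2. Every $R_\sigma(v,u)$ in $G^1$ is divisible by $s^{\rm last}(v,u)=-u_D$, which proves part 3. □

## 4 Continuous Formulations that Imply Many of the Cuts

In this section tables and pointers are uniformly distributed. We need three lemmas. The first says that a PSD function of the table, conditioned on the entries selected by a typical pointer, is a sum of squares whose terms decay quickly with their degree.

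**Lemma 4.** *Let $B$ map tables to PSD matrices of order at most $M$, with $\operatorname{tr}B(y)\le M$ for all $y$ and $\mathbb E\operatorname{tr}B\le1$. For each pointer $a$ there is a PSD block matrix $C^a$, with blocks indexed by pairs of partial assignments, such that*
$$\mathbb E[B(y)\mid y_a=w]=\sum_{\tau,\tau'\subseteq w}\lambda^{-|\tau|-|\tau'|}C^a_{\tau\tau'}\quad\text{for all }w,\tag{8}$$
*and $\mathbb E_a\operatorname{tr}C^a\le5$.*

*Proof.* First consider a single hidden variable. Let $F$ map $\Sigma^q$ to PSD matrices of order $\rho$ and trace at most $L$, where $L\ge1$. Put $\bar F:=\mathbb EF$, $F_{j,\sigma}:=\mathbb E[F\mid y_j=\sigma]$ and
$$\operatorname{Ent}F:=\mathbb E\operatorname{tr}(F\ln F)-\operatorname{tr}(\bar F\ln\bar F).$$
With the Frobenius norm, we claim that
$$\sum_{j=1}^q\mathbb E_\sigma\big\|F_{j,\sigma}^{1/2}-\bar F^{1/2}\big\|^2\le\operatorname{Ent}F\le\operatorname{tr}\bar F\cdot\ln(\rho L)+1.\tag{9}$$

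For the first inequality we may assume $\operatorname{tr}\bar F=1$, by homogeneity. Regard $|\Sigma|^{-q}\bigoplus_yF(y)$ as a quantum state on classical registers $Y_1,\dots,Y_q$ and a matrix register $Z$. Strong subadditivity of von Neumann entropy [20] gives $H(Y_1\cdots Y_q\mid Z)\le\sum_jH(Y_j\mid Z)$. In our notation this reads
$$\sum_j\mathbb E_\sigma\operatorname{tr}\big(F_{j,\sigma}(\ln F_{j,\sigma}-\ln\bar F)\big)\le\operatorname{Ent}F .$$
Now apply the scalar inequality $\alpha\ln(\alpha/\beta)-\alpha+\beta\ge(\sqrt\alpha-\sqrt\beta)^2$ to the eigenvalues of $F_{j,\sigma}$ and $\bar F$, weighted by the squared inner products of their eigenvectors. The linear terms cancel on averaging over $\sigma$, which gives the first inequality. The second follows, with $\theta:=\operatorname{tr}\bar F$, from $\mathbb E\operatorname{tr}(F\ln F)\le\theta\ln L$ and $-\operatorname{tr}(\bar F\ln\bar F)\le\theta\ln(\rho/\theta)$.

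For a given $j$, put $V_\emptyset:=\bar F^{1/2}$ and $V_\sigma:=\lambda(F_{j,\sigma}^{1/2}-\bar F^{1/2})$. The block matrix $C^j:=(V_sV_{s'})_{s,s'\in\{\emptyset\}\cup\Sigma}$ is PSD, and
$$F_{j,\sigma}=(V_\emptyset+\lambda^{-1}V_\sigma)^2.$$
This is (8) for one variable. Suppose $|\Sigma|\le\nu^3$. Then $C^j$ has order at most $(\nu^3+1)\rho$ and trace at most $(1+2\lambda^2\nu^3)L$. If also $\ln(\rho L)\le\nu^4$, then (9) gives
$$\mathbb E_j(1+\operatorname{tr}C^j)\le(1+\lambda^2\nu^7/q)(1+\operatorname{tr}\bar F)=(1+\nu^{-3})(1+\operatorname{tr}\bar F).\tag{10}$$

Now process the hidden variables in order, starting from $B$. At step $i$, fix $a_1,\dots,a_{i-1}$ and the table entries of variables $i+1,\dots,m$. Apply the construction with $j=a_i$ to the whole current block matrix, viewed as a function of $(y_{i,1},\dots,y_{i,q})$. By linearity of conditional expectation, the matrix obtained after $m$ steps satisfies (8).

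Each step multiplies $\rho L$ by at most $\nu^{87}$. So $\ln(\rho L)\le2\nu+87\nu^3\ln\nu\le\nu^4$ throughout, and (10) gives $\mathbb E_a(1+\operatorname{tr}C^a)\le2(1+\nu^{-3})^m<6$. □

The second lemma lets us pass from $k<v$ to $k=v$. Its proof is a standard determinant argument (see, for example, [1]).

**Lemma 5.** *Let $K$ be a finite set of integers, $\mathcal V\subseteq\mathbb R^K$ a subspace and $\delta>0$. If $|K|>\dim\mathcal V\cdot\log_2(1+\delta^{-2})$, then there is $v\in K$ such that every $f\in\mathcal V$ satisfies*
$$f(v)^2\le\sum_{k\in K,\ k<v}f(k)^2+\delta^2\sum_{k\in K}f(k)^2 .$$

*Proof.* Let $e_k$ be the vector of values at $k$ of an orthonormal basis of $\mathcal V$, so that $\sum_ke_ke_k^T=\mathrm{Id}$. Put $J_v:=\delta^2\mathrm{Id}+\sum_{k<v}e_ke_k^T$. Telescoping determinants gives
$$\prod_{v\in K}(1+e_v^TJ_v^{-1}e_v)=(1+\delta^{-2})^{\dim\mathcal V}<2^{|K|}.$$
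So $e_v^TJ_v^{-1}e_v\le1$ for some $v$. By the Cauchy–Schwarz inequality, $(c^Te_v)^2\le c^TJ_vc$ for every $c$, which is the assertion. □

The third lemma lets us pass from $u\in U$ to $u=u^*$.

**Lemma 6.** *Let $F(u)$ be a polynomial of degree at most $4d$ with $|F|\le1$ on $U$. Then $|F|$ and $|\partial F/\partial u_D|$ are at most $M^{13}$ on $[0,1]^D$.*

*Proof.* Expand $F$ by Newton's forward difference formula at $(\nu,\dots,\nu)$. There are at most $(D+1)^{4d}$ terms. Each coefficient is a difference of order at most $4d$ taken within $U$, so its absolute value is at most $2^{4d}$. Each basis polynomial $\prod_j\binom{u_j-\nu}{i_j}$, and its derivative in $u_D$, is bounded by $(2\nu)^{4d}$ on $[0,1]^D$. The total is at most $\nu^{12d}\le M^{13}$. □

Put $N_d:=\sum_{j\le4d}\binom\nu j$. Since $d=\lceil\nu/\log_2\nu\rceil$, we have $N_d=2^{O(n\log\log n/\log n)}$.

**Proposition 4.** *Let $Q_0,\dots,Q_{t-1}$ have continuous formulations of size at most $r$. Let $\pi$ be admissible and $K\subseteq\{0,\dots,M-1\}$. Suppose that*

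1. *for every $k\in K$ and every pointer $a$, the cut (4) is valid for at least one $Q_i$;*
2. *for every $v\in K$ and every $i$, there is $l\in\Lambda$ with $\zeta(l)=v$ such that $x(l,y)\in Q_i$ for at least a fraction $1/M$ of the tables $y$.*

*Then $|K|\le6t\nu^2(r+2)N_d$.*

*Proof.* Suppose not. Then $r+1\le M$, because $|K|\le M$.

*Step 1: choice of a pointer and of one formulation.* For each $i$, apply Lemma 1 to $X\cap Q_i$ and to all cuts (4) for $\pi$ that are valid for $Q_i$. By Proposition 2, the factors belonging to the cuts have trace at most $M^{19}$.

For each $i$ and each $v\in K$, fix $l$ as in hypothesis 2. Let $\mathcal Y:=\{y:x(l,y)\in Q_i\}$, and let $\alpha\ge1/M$ be its density. Apply Lemma 4 to the two functions
$$y\mapsto\alpha^{-1}\mathbf 1_{\mathcal Y}(y)\,B_{x(l,y)}\qquad\text{and}\qquad y\mapsto\alpha^{-1}\mathbf 1_{\mathcal Y}(y),\tag{11}$$
where $B$ is the factor for $Q_i$ and both functions are zero outside $\mathcal Y$. For a given $v$, the probability over $a$ that one of the $2t$ resulting matrices has trace above $\nu$ is at most $10t/\nu\le1/2$. Fix $a$ such that all these traces are at most $\nu$ for at least half of the $v\in K$.

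By hypothesis 1, there are an index $i$ and a subset $K'$ of this half, with $|K'|\ge|K|/(2t)$, such that $S_{\pi,k,a}\ge0$ is valid for $Q_i$ for all $k\in K'$. Fix this $i$, and let $A(k)$ be the factor of that cut.

*Step 2: choice of $v$.* Let $\mathcal V\subseteq\mathbb R^{K'}$ be spanned by the monomials of degree at most $4d$ in the digits of $k$, and by their products with the entries of $A(k)$. Then $\dim\mathcal V\le(r+2)N_d$, so $|K'|>3\nu^2\dim\mathcal V$. Lemma 5 with $\delta=2^{-\nu^2}$ gives an element $v\in K'$. We use the notation of Section 3 for the point $l$ chosen for $i$ and $v$.

Let $C$ and $c$ be the matrices that Lemma 4 gave for the two functions (11). Define
$$W(k)_{\tau\tau'}:=\lambda^{-|\tau|-|\tau'|}\operatorname{tr}\big(A(k)C_{\tau\tau'}\big),\qquad W'_{\tau\tau'}:=\lambda^{-|\tau|-|\tau'|}c_{\tau\tau'}.$$
The matrix $W(k)$ is PSD. Also $|\operatorname{tr}(A(k)C_{\tau\tau'})|\le\nu M^{19}$ and $|c_{\tau\tau'}|\le\nu$. Restricting these matrices to $\mathcal T$, put
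$$F^0:=\langle W(k),G^0\rangle,\qquad F^1:=\langle W(k),G^1\rangle,\qquad Z:=\langle W',G\rangle,$$
$$F:=F^0+F^1-(v-k-1)Z .$$
For fixed $u\in U$, the functions $F(\cdot,u)$ and $F^1(\cdot,u)$ belong to $\mathcal V$ and are bounded by $M^{O(1)}$. For fixed $k$, they are polynomials in $u$ of degree at most $4d$.

*Step 3: $Z$ is close to $1$.* By Lemma 3, for all $k$ and all $u\in[0,2\nu]^D$,
$$|Z(k,u)-c_{\emptyset\emptyset}|\le\nu\big((1+\nu^6/\lambda)^{2m}-1\big)\le\tfrac14 .$$
By (8), the same bound holds for $\big|\mathbb E[\alpha^{-1}\mathbf 1_{\mathcal Y}\mid y_a=w]-c_{\emptyset\emptyset}\big|$ for every $w$. This conditional expectation has mean $1$ over uniform $w$. Hence
$$\tfrac12\le Z(k,u)\le\tfrac32 .\tag{12}$$

*Step 4: feasible pairs.* Let $k\in K'$ with $k<v$, let $u\in U$, and let $w\in\Omega(k,u)$. By (5), $\langle A(k),B_{x(l,y)}\rangle=v-k-1$ for all $y\in\mathcal Y$ with $y_a=w$. Taking conditional expectations and using (8), we get
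$$\sum_{\tau,\tau'\subseteq w}\big(W(k)_{\tau\tau'}-(v-k-1)W'_{\tau\tau'}\big)=0 .$$
The sum of $\lambda^{-|\tau|-|\tau'|}$ over the pairs $\tau,\tau'\subseteq w$ outside $\mathcal T\times\mathcal T$ is at most
$$2(1+1/\lambda)^m\sum_{j>d}(m/\lambda)^j\le\nu^{-37d}\le M^{-37}.$$
These pairs therefore contribute at most $M^{-17}$ in absolute value. Drop them and average over $w$. Proposition 3 and (12) give
$$|F(k,u)|\le M^{-17},\qquad 0\le F^1(k,u)\le2M .$$

*Step 5: the pair $(v,u^*)$.* We have $|K'|\le M$ and $\delta=M^{-\nu}$. So the choice of $v$ gives, for every $u\in U$,
$$|F(v,u)|\le M^{-16},\qquad |F^1(v,u)|\le M^2 .$$
By Lemma 6, $|F(v,u^*)|\le M^{-3}$.

By Proposition 3, $F^1(v,u)$ vanishes when $u_D=0$. Lemma 6 and the mean value theorem then give $|F^1(v,u^*)|\le2^{-D}M^{15}=1/M$. Proposition 3 also gives $F^0(v,u^*)\ge0$. Together with (12),
$$F(v,u^*)=F^0(v,u^*)+F^1(v,u^*)+Z(v,u^*)\ge\tfrac12-\tfrac1M ,$$
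which is a contradiction. □

## 5 Lattice Hyperplanes and the Number of Integer Variables

It remains to find a split direction $\pi$ for which Proposition 4 applies with a large set $K$. We use a theorem of Katznelson [16]: for fixed $t\ge2$, the number of singular $t\times t$ integer matrices with entries in $[-N,N]$ is $O(N^{t^2-t}\log N)$.

**Lemma 7.** *There is $c>0$, depending only on $t$, with the following property. Let $\Lambda_0,\dots,\Lambda_{t-1}\subseteq\Lambda$ each have at least $\alpha2^{tn}$ elements, and suppose $c\alpha^t2^{tn}/n>1$. Then for some admissible $\pi$ the sets $\pi^T\Lambda_i$ have at least $c\alpha^t2^{tn}/n$ common elements.*

*Proof.* For $t=1$ take $\pi=1$. Let $t\ge2$ and $N:=2^n$. For a tuple $h=(h_1,\dots,h_{t-1})$ of integer vectors in $[-N,N]^t$, put
$$L_h:=\{l\in\Lambda_0:\ l+h_i\in\Lambda_i\text{ for }1\le i<t\}.$$
Then $\sum_h|L_h|=\prod_i|\Lambda_i|\ge\alpha^tN^{t^2}$.

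Define $\pi_h\in\mathbb Z^t$ by $\pi_h^Tw=\det(w,h_1,\dots,h_{t-1})$. Let $n_h$ be the number of integer vectors $w\in[-N,N]^t$ with $\pi_h^Tw=0$. Katznelson's theorem gives $\sum_hn_h=O(nN^{t^2-t})$.

Let $\kappa$ be the largest number of common elements of the sets $\pi^T\Lambda_i$ over admissible $\pi$. If $\pi_h\ne0$, then $\pi_h$ is admissible, since $\|\pi_h\|_1\le t!\,N^{t-1}$. Each value of $\pi_h^Tl$ on $L_h$ is a common element and is taken at most $n_h$ times. So $|L_h|\le\kappa n_h$. If $\pi_h=0$, then $|L_h|\le N^t\le n_h$. Summing over $h$ gives
$$\alpha^tN^{t^2}\le\max\{\kappa,1\}\cdot O(nN^{t^2-t}),$$
and the lemma follows. □

We can now prove the main theorem.

**Theorem 1.** *Fix $t\ge1$, let $n$ be sufficiently large, and let $P$ be the polytope (3), which has $t$ integer variables and encoding length $n^{O(1)}$. Let $Q$ be any convex set with $X\subseteq Q\subseteq SC$. Then every $(t-1,b)$-formulation of $Q$ has size at least*
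$$2^{\,t(n-b)-O(n\log\log n/\log n)},$$
*where the implied constant depends only on $t$. In particular, this holds for the split closure, for each of its iterates, and for the mixed integer hull.*

*Proof.* Let the formulation have size $r$. We may assume $b\le n$. The points of $X$ are vertices of $P$, so they are extreme points of $Q$. Proposition 1 gives sets $Q_0,\dots,Q_{t-1}$ with continuous formulations of size at most $r+t$. Each contains at least a fraction $2\alpha$ of $X$, where $\alpha:=c_{t-1}2^{-b-1}\ge1/M$. Every cut (4) is valid for $Q\subseteq SC$, and hence for some $Q_i$.

Let $\Lambda_i$ be the set of $l\in\Lambda$ such that $x(l,y)\in Q_i$ for at least a fraction $\alpha$ of the tables. Then $|\Lambda_i|\ge\alpha2^{tn}$. If $c\alpha^t2^{tn}/n\le1$, the claimed bound is trivial. Otherwise, take $\pi$ from Lemma 7 and put $K:=\bigcap_i\zeta(\Lambda_i)$. Both hypotheses of Proposition 4 hold, so
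$$c\alpha^t2^{tn}/n\le|K|\le6t\nu^2(r+t+2)N_d .$$
Since $r\ge1$ and $N_d=2^{O(n\log\log n/\log n)}$, the bound follows. □

For the mixed integer hull, the theorem determines the exponent of the minimum size for every number of general integer variables.

**Corollary 1.** *Fix $t\ge1$, and let $r(p,b)$ be the minimum size of a $(p,b)$-formulation of $\operatorname{conv}(P_I)$ for the polytope (3). The following hold for linear formulations and for semidefinite formulations.*

1. *$r(t,0)=n^{O(1)}$.*
2. *$r(p,0)=2^{tn\pm o(n)}$ for every $0\le p\le t-1$.*
3. *$r(t-1,n)=n^{O(1)}$, while $r(t-1,b)=2^{o(n)}$ requires $b\ge n-o(n)$.*

*Proof.* The lower bounds follow from Theorem 1, since a formulation with fewer than $t-1$ general integer variables can be padded with constant ones. The system (3) gives part 1. For part 2, the hull is the convex hull of the $2^{tn}$ polytopes $P\cap\{z=l\}$, $l\in\Lambda$. By [2] it has a continuous linear formulation of size $2^{tn}n^{O(1)}$. For part 3, replace the integrality of $z_t$ by an expansion of $z_t$ in $n$ new binary variables. □

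Theorem 1 concerns exact formulations and fixed $t$. By [7], the same hulls have linear approximations of polynomial size when the relative error is inverse polynomial. Our measure of size counts matrix entries, so the resulting bound on the order of a single semidefinite block is the square root of the stated one. Finally, we have shown the exponent to be tight only for the mixed integer hull. The split closure may need larger formulations.
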